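\documentclass{amsart}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SetR}{\mathbb{R}}
\newcommand{\SetZ}{\mathbb{Z}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\credal}{\mathcal{M}}
\newcommand{\utils}{\mathcal{U}}
\newcommand{\partition}{\mathcal{A}}
\newcommand{\convex}{\mathcal{C}}
\newcommand{\four}{\mathcal{F}}
\newcommand{\ud}{\,{\rm d}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title[The Cost Of Imprecise Utility]{The Cost Of Imprecise Utility In Finite Models Of Coherent Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Given a set of probabilities and a set of utilities, this paper asks how accurately a model with $N$ states can reproduce the expected utilities that acts can attain. For credal sets of fixed finite dimension $d$, and sets of state independent $[0,1]$-valued utilities of dimension $q$, I determine the worst-case error up to powers of $\log N$, uniformly in $q$. For $d\ge 2$ there are three regimes. Starting from the known rate for approximating zonoids, the error grows like $q^{1/2}$ until $q=N^{(d-1)/(2d)}$, then like $q^{(d-1)/(2d+2)}$ until $q=N$, and then stays at $N^{-2/d}$.
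\end{abstract}

\maketitle

\section{Introduction}

A decision maker who is unsure about her probabilities and her utilities may keep a set $\credal$ of the former and a set $\utils$ of the latter, and accept any option that is best for some pair in $\credal\times\utils$ \cite{levi}. To compute with these sets, she will usually need a finite state space. Troffaes \cite{troffaes} bounds the effect of such a discretisation on her choices. He introduces general probability-utility pairs, but carries out the approximation for a single utility only. His finite state space is a partition fitted to a menu $D$, with up to $(1+1/\epsilon)^{|D|}$ cells.

What does it cost to let the utility be imprecise as well? I study this question for finite models that must serve all menus at once, and that need not come from a partition. The credal set $\credal$ need not be convex or closed, but it must have finite dimension $d$. For instance, it may consist of mixtures of the opinions of $d+1$ experts. The utilities are state independent, take values in $[0,1]$, and have $q$ degrees of freedom, where $q$ may be large. We shall see that the worst-case error of the best model with $N$ states is
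\begin{equation}\label{eq:rate}
  \rho(N,q)=\min\Big\{
  q^{\frac12}N^{-\frac{d+3}{2d}},\quad
  q^{\frac{d-1}{2d+2}}N^{-\frac{d^2+3d+4}{2d(d+1)}},\quad
  N^{-\frac2d}\Big\},
\end{equation}
up to powers of $\log N$ and constants depending on $d$.

The two ends of this formula are familiar. For a precise utility, the problem is essentially that of approximating a zonoid in $\SetR^{d+1}$ by a sum of $N$ segments. Its sharp rate $N^{-(d+3)/(2d)}$ is due to Bourgain, Lindenstrauss and Milman \cite{blm}, Bourgain and Lindenstrauss \cite{bl}, Matou\v{s}ek \cite{matousek}, and Siegel \cite{siegel}. The exponent $2/d$ is that of Bronshtein's entropy bound for convex functions \cite{bronshtein}, and of channel quantisation \cite{kt,tal}. The contribution of this paper is the dependence on $q$, which to my knowledge has not been determined before. In particular, when $d\ge2$, the middle term improves on both other terms throughout the range $N^{(d-1)/(2d)}<q<N$.

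Section~\ref{sec:models} defines finite models and relates their error to choice. Section~\ref{sec:gaps} contains the main tool, an entropy bound for the gap in Jensen's inequality. The upper bound follows in Section~\ref{sec:upper}, and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses the result and its limits. An appendix supplies an auxiliary decomposition of measures.

\section{Choice Functions and Finite Models}
\label{sec:models}

Let $\Omega$ be a set of states and $R$ a set of rewards. As in \cite{troffaes}, probabilities on these sets are finitely additive and defined on all subsets. A \emph{lottery} is a probability on $R$, and an \emph{act} $a$ assigns a lottery $a(\cdot|w)$ to each $w\in\Omega$. For a probability $P$ on $\Omega$ and a \emph{utility} $U\colon R\to[0,1]$, write
\begin{equation*}
  E_{P,U}(a)=\int_\Omega\int_R U(r)\ud a(r|w)\ud P(w).
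\end{equation*}
A credal set $\credal$ has \emph{dimension} $d$ if its linear span has dimension $d+1$. A set $\utils$ of utilities has \emph{dimension} $q$ if $\utils\cup\{1\}$ spans a space of dimension $q+1$. So a single non-constant utility has dimension $1$, and the set of all utilities on $q+1$ rewards has dimension $q$.

\begin{definition}
  An \emph{$N$-state model} is a set $\hat\Omega$ of at most $N$ states, with a probability $\hat P$ on $\hat\Omega$ for each $P\in\credal$. Acts $a$ on $\Omega$ and $\hat a$ on $\hat\Omega$ are \emph{$\epsilon$-close} if
  \begin{equation*}
    |E_{P,U}(a)-E_{\hat P,U}(\hat a)|\le\epsilon\quad\text{for all }(P,U)\in\credal\times\utils.
  \end{equation*}
  The \emph{error} of the model is the infimum of all $\epsilon$ such that every act on either space is $\epsilon$-close to some act on the other.
\end{definition}

Both directions matter. A model whose state reveals the true $P$ can imitate every act, but it also offers acts that nobody can carry out.

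Let $e_d(N,q)$ be the supremum, over all $\Omega$, $R$, $\credal$ of dimension at most $d$, and $\utils$ of dimension at most $q$, of the infimum of the errors of $N$-state models. Throughout, $d\ge1$, $q\ge1$, and $N\ge2$. The positive constants $c$ and $C$, and those implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$, depend on $d$ only.

To express the error in terms of choice, call a set of pairs $(a,\hat a)$ a \emph{matching} if every act on either space occurs in it, and if it contains $(p,p)$ for every lottery $p$, viewed as a constant act. For a subset $D$ of the matching and $\mathcal S\subseteq\credal\times\utils$, put
\begin{equation*}
  \opt^\gamma(D,\mathcal S)=\Big\{(a,\hat a)\in D\colon(\exists(P,U)\in\mathcal S)
  \Big(\sup_{(b,\hat b)\in D}E_{P,U}(b)-E_{P,U}(a)\le\gamma\Big)\Big\}.
\end{equation*}
Define $\widehat{\opt}{}^\gamma(D,\mathcal S)$ likewise, using $\hat P$ and the second components. This is the approximate optimality of \cite{troffaes}, with tolerance measured on the utility scale $[0,1]$.

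\begin{lemma}\label{lem:choice}
  If all pairs in a matching are $\epsilon$-close, then for all $D$, $\mathcal S$, and $\gamma\ge0$,
  \begin{equation*}
    \opt^\gamma(D,\mathcal S)\subseteq\widehat{\opt}{}^{\gamma+2\epsilon}(D,\mathcal S)
    \quad\text{and}\quad
    \widehat{\opt}{}^\gamma(D,\mathcal S)\subseteq\opt^{\gamma+2\epsilon}(D,\mathcal S).
  \end{equation*}
  Conversely, if $\opt^0(D,\mathcal S)\subseteq\widehat{\opt}{}^{\epsilon}(D,\mathcal S)$ for all $D$ and $\mathcal S$, then all pairs are $\epsilon$-close.
\end{lemma}
\begin{proof}
  The inclusions hold because differences of expected utilities change by at most $2\epsilon$. For the converse, fix $(a,\hat a)$ and $(P,U)$, and let $p=\int a(\cdot|w)\ud P(w)$. Both members of $\{(a,\hat a),(p,p)\}$ are optimal for $\mathcal S=\{(P,U)\}$. So both are $\epsilon$-optimal in the model, and $E_{\hat P,U}(\hat a)$ is within $\epsilon$ of $\int U\ud p=E_{P,U}(a)$.
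\end{proof}

Up to a factor two, the error is therefore the tolerance needed to preserve choice, however the decision maker later narrows down $\credal\times\utils$.

Models based on partitions cannot benefit from small $q$. This follows from a standard quantisation argument; see Tal \cite{tal} for a similar bound on mutual information.

\begin{lemma}\label{lem:partition}
  There are a credal set of dimension $d$ and a single utility with the following property. If $\hat\Omega$ is a partition of $\Omega$ into $N$ cells, $\sum_{A\in\hat\Omega}|P(A)-\hat P(A)|\le\delta$ for all $P\in\credal$, and the error is less than $\epsilon$, then $\epsilon+\delta\gtrsim N^{-2/d}$.
\end{lemma}
\begin{proof}
  Take $\Omega=[0,1]^d$, let $P_0$ extend Lebesgue measure, and let $P_i$ have density $2w_i$ with respect to $P_0$, for $1\le i\le d$. Take $R=\{0,1\}$ and $U(r)=r$, so acts are functions into $[0,1]$. Write $E$ for expectation under $P_0$, and $m(w)$ for the $P_0$-barycentre of the cell containing $w$ (chosen arbitrarily on null cells). For $\tau\in[0,1]$, let $\hat f$ be $\epsilon$-close to the indicator of $\{w_i>\tau\}$. Then
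  \begin{equation*}
    E(w_i-\tau)_+\le E\big((w_i-\tau)\hat f\big)+\tfrac32(\epsilon+\delta)\le E(m_i-\tau)_++\tfrac32(\epsilon+\delta).
  \end{equation*}
  Integrating over $\tau$ and summing over $i$ gives $E|w-m|^2=E|w|^2-E|m|^2\le3d(\epsilon+\delta)$. But at least half of the cube is at distance $\gtrsim N^{-1/d}$ from all $N$ values of $m$.
\end{proof}

\section{Approximate Jensen Gaps}
\label{sec:gaps}

Let $\ball$ be the closed unit ball of $\SetR^d$, and $\convex$ the set of convex $1$-Lipschitz functions on $\SetR^d$. For a finitely supported positive measure $\sigma$ on $\ball$, with mass $|\sigma|$ and barycentre $\bar\sigma$, the \emph{gap} of $\phi\in\convex$ is
\begin{equation*}
  g_\phi(\sigma)=\int\phi\ud\sigma-|\sigma|\,\phi(\bar\sigma),\qquad g_\phi(0)=0.
\end{equation*}
By convexity, $g_\phi$ is non-negative and superadditive, and hence increasing in $\sigma$. It is at most $|\sigma|$ times the diameter of the support of $\sigma$.

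In this section, $0<h\le1/2$ and $L=\log_2(1/h)$. Let $\Pi_h$ be the set of probabilities on $\ball$ whose support is finite and has diameter at most $h$. A member of $\Pi_h$ can have a gap of order $h$. Our first lemma says that we can arrange for the average gap to be of order $h^2$.

\begin{lemma}\label{lem:strata}
  Every finitely supported probability $\mu$ on $\ball$ can be written as $\sum_{j=1}^J m_j\pi_j$, with $J\lesssim Lh^{-d}$, $0<m_j\le h^d$, $\pi_j\in\Pi_h$, and
  \begin{equation}\label{eq:strata}
    \sum_j m_jg_\phi(\pi_j)\le2h^2\quad\text{for all }\phi\in\convex.
  \end{equation}
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:split} in the appendix, $\mu$ is a sum of $O(h^{-d})$ measures $\sigma_j$ whose total gap is at most $h^2/16$ for every $\phi\in\convex$. Some member of $\convex$ equals $|u|^2/2$ on $\ball$, so
  \begin{equation*}
    \sum_j\int|u-\bar\sigma_j|^2\ud\sigma_j(u)\le h^2/8.
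  \end{equation*}
  Keep the restriction of each $\sigma_j$ to the ball of radius $h/2$ about $\bar\sigma_j$. This does not increase its gap, and by Markov's inequality at most half of the total mass is left over.

  Repeat the construction on the normalised remainder. After $\lceil L\rceil$ rounds we have kept $O(Lh^{-d})$ pieces with total gap at most $h^2/8$, and the remainder has mass at most $h$. Cut it by a grid into $O(h^{-d})$ pieces of diameter at most $h$. Their total gap is at most $h^2$. Finally, divide each piece into equal multiples of itself of mass at most $h^d$. This adds at most $h^{-d}$ pieces and leaves the total gap unchanged.
\end{proof}

To describe $\phi\in\convex$ on $\ball$ with accuracy $\lambda$ takes about $\lambda^{-d/2}$ bits \cite{bronshtein}. Its gaps on $\Pi_h$ are cheaper by a factor $h/\sqrt\lambda$, up to logarithms, because we need to describe $\phi$ only where it bends sharply. This saving produces the middle term of Eq.~\eqref{eq:rate}.

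\begin{lemma}\label{lem:entropy}
  For $h^2\le\lambda\le h$ there is a set $\mathcal G_\lambda$ of functions on $\Pi_h$, with
  \begin{equation*}
    \log|\mathcal G_\lambda|\lesssim L\,h\,\lambda^{-(d+1)/2},
  \end{equation*}
  such that for every $\phi\in\convex$ some $g\in\mathcal G_\lambda$ satisfies $0\le g\le g_\phi\le g+CL\lambda$ on $\Pi_h$.
\end{lemma}

The proof smooths $\phi$ by a logarithmic Laplace transform, whose self-concordance underlies the entropic barrier of Bubeck and Eldan \cite{be}. The counting step trades volume in space against volume of gradients, in the spirit of Dudley \cite{dudley} and of Arya, da Fonseca and Mount \cite{afm}.

\begin{proof}
  We may assume $\phi(0)=0$. Put $\phi^*(p)=\max_{v\in\ball}(\langle p,v\rangle-\phi(v))$ and
  \begin{equation*}
    F(u)=|u|^2+\log\int_{2\ball}\exp\Big(\frac{\langle p,u\rangle-\phi^*(p)}{\lambda}\Big)\ud p.
  \end{equation*}
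  For $u\in\ball$, the numerator in the exponent is $2$-Lipschitz in $p$. It is at most $\phi(u)$, with equality when $p\in\ball$ is a subgradient of $\phi$ at $u$. So the integral lies between $c\lambda^de^{\phi(u)/\lambda}$ and $Ce^{\phi(u)/\lambda}$, and
  \begin{equation}\label{eq:smooth}
    |\lambda F-\phi|\lesssim L\lambda\quad\text{on }\ball.
  \end{equation}

  The derivatives of $F(u)-|u|^2$ are the cumulants of $p/\lambda$, where $p$ has the log-concave density proportional to the integrand. In particular $|\nabla F|\lesssim1/\lambda$ on $2\ball$, and the Hessian $H$ of $F$ has eigenvalues between $2$ and $C\lambda^{-2}$. Write $|y|_u=\langle H(u)y,y\rangle^{1/2}$ and $\mathcal E(u,t)=\{v\colon|v-u|_u\le t\}$.

  A centred log-concave real variable $Y$ satisfies $\mathbb EY^4\le C(\mathbb EY^2)^2$ \cite{borell}. By the Cauchy--Schwarz inequality, therefore,
  \begin{equation*}
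    |D^3F(u)[z,y,y]|\le C|z|_u|y|_u^2.
  \end{equation*}
  Taking $y=z\ne0$ shows that $t\mapsto1/|z|_{u+tz}$ is $C$-Lipschitz. So if $|z|_u$ is small, then $|z|_{u+tz}\le2|z|_u$ for $t\in[0,1]$, and the derivative of $t\mapsto\log|y|_{u+tz}$ is $O(|z|_u)$ for every $y\neq0$. Hence there is a constant $c_1\in(0,1)$ such that
  \begin{equation}\label{eq:slow}
    \tfrac12|y|_u\le|y|_v\le2|y|_u\quad\text{for all $y$ and all }v\in\mathcal E(u,c_1).
  \end{equation}
  By Taylor's formula, on $\mathcal E(u,c_1)$ the function $F$ is within $2$ of its tangent at $u$.

  Call $u\in\ball$ \emph{rough} if $\tr H(u)>c_1^2/h^2$. If $u\in\ball$ is not rough, then $\mathcal E(u,c_1)$ contains the ball of radius $h$ about $u$. Consider rough points $u_1,\dots,u_n$ for which the ellipsoids $\mathcal E(u_k,c_1/10)$ are disjoint. By Eq.~\eqref{eq:slow}, the integral of $\sqrt{\det H}$ over each ellipsoid is $\gtrsim1$, and each lies in
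  \begin{equation*}
    W=\{u\in2\ball\colon\tr H(u)\ge c_1^2/(4h^2)\}.
  \end{equation*}
  The divergence theorem gives $\int_{2\ball}\tr H\lesssim1/\lambda$, so $\vol W\lesssim h^2/\lambda$. Since $\nabla F$ is injective, $\int_{2\ball}\det H=\vol\nabla F(2\ball)\lesssim\lambda^{-d}$. Consequently,
  \begin{equation}\label{eq:count}
    n\lesssim\int_W\sqrt{\det H}\le\Big(\vol W\int_{2\ball}\det H\Big)^{1/2}\lesssim h\lambda^{-(d+1)/2}.
  \end{equation}
  Take a maximal such family. If $u$ is rough, then $\mathcal E(u,c_1/10)$ meets some $\mathcal E(u_k,c_1/10)$. Two applications of Eq.~\eqref{eq:slow} give $|\cdot|_{u_k}\le4|\cdot|_u$, and so $u\in\mathcal E(u_k,c_1/2)$.

  Round $u_k$, $H(u_k)$, and the coefficients of the tangent at $u_k$ to a grid of mesh $c\lambda^2$. For small $c$, the rounded data determine an ellipsoid $\mathcal E_k$ with $\mathcal E(u_k,c_1/2)\subseteq\mathcal E_k\subseteq\mathcal E(u_k,c_1)$, and an affine function $\ell_k$ with $|F-\ell_k|\le3$ on $\mathcal E_k$. All data have size $O(\lambda^{-2})$, so there are $e^{O(L)}$ possibilities for each $k$. By Eq.~\eqref{eq:count}, the number of possible lists $(\mathcal E_k,\ell_k)_k$ obeys the bound claimed for $|\mathcal G_\lambda|$.

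  It remains to recover the gaps from the list. On $\bigcup_k\mathcal E_k$, put $\psi(u)=\lambda\ell_k(u)$ for the first $k$ with $u\in\mathcal E_k$. Let $\pi\in\Pi_h$. If the union contains $\bar\pi$ and all atoms of $\pi$, put $g'(\pi)=\int\psi\ud\pi-\psi(\bar\pi)$. Otherwise put $g'(\pi)=0$. In the second case, one of these points, say $u$, is not rough, so all of them lie in $\mathcal E(u,c_1)$, where $F$ is within $2$ of an affine function. In both cases Eq.~\eqref{eq:smooth} gives $|g'-g_\phi|\le C'L\lambda$ for a constant $C'$. Take $g=(g'-C'L\lambda)_+$.
\end{proof}

\section{Constructing Finite Models}
\label{sec:upper}

We first integrate many convex functions with one short quadrature rule. Following Bourgain and Lindenstrauss \cite{bl}, we sample within small pieces in a way that preserves barycentres.

\begin{theorem}\label{thm:quadrature}
  Let $\mu$ be a finitely supported probability on $\ball$, and let $\Phi\subseteq\convex$ have at most $N^q$ members. There is a probability $\hat\mu$ with the same barycentre as $\mu$, and with at most $N$ atoms, all in the convex hull of the support of $\mu$, such that
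  \begin{equation*}
    \Big|\int\phi\ud(\hat\mu-\mu)\Big|\lesssim\rho(N,q)(\log N)^5\quad\text{for all }\phi\in\Phi.
  \end{equation*}
\end{theorem}
\begin{proof}
  For bounded $N$ a single atom suffices, so assume $N$ large. Apply Lemma~\ref{lem:strata} with $h^{-d}=cN/\log N$, where $c$ is so small that $(d+1)J\le N$. Then $L$ is of order $\log N$. All exponents of $N$ in Eq.~\eqref{eq:rate} lie in $[-2,0]$, so $\rho_h=\rho(h^{-d},q)\lesssim L^2\rho(N,q)$. It suffices to achieve an error $O(L^3\rho_h)$.

  If $q>h^{-d}$, then $\rho_h=h^2$, and by Eq.~\eqref{eq:strata} we can put mass $m_j$ at $\bar\pi_j$. So assume $q\le h^{-d}$, and note that
  \begin{equation}\label{eq:lambda}
    \lambda_0=\min\{h,(h/q)^{2/(d+1)}\}\in[h^2,h],\qquad\rho_h=(q\lambda_0h^{d+2})^{1/2}\le h^2.
  \end{equation}

  The probabilities on the support of $\pi_j$ with barycentre $\bar\pi_j$ form a polytope, whose vertices have at most $d+1$ atoms. Choose independent random vertices $\hat\pi_j$ with $\mathbb E\hat\pi_j=\pi_j$, and let $\hat\mu=\sum_jm_j\hat\pi_j$. For a function $g$ on $\Pi_h$, put
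  \begin{equation*}
    Z(g)=\sum_jm_j\big(g(\hat\pi_j)-\mathbb Eg(\hat\pi_j)\big).
  \end{equation*}
  As barycentres are preserved, $\mathbb Eg_\phi(\hat\pi_j)=g_\phi(\pi_j)$ and $Z(g_\phi)=\int\phi\ud(\hat\mu-\mu)$.

  Suppose that $|g|\le\tau$, and that $|g|\le g_\phi$ for some $\phi\in\convex$. The summands of $Z(g)$ are then bounded by $2\tau h^d$, and by Eq.~\eqref{eq:strata} their total variance is at most $2\tau h^{d+2}$. Given at most $e^T$ such functions, with $T\ge L$, Bernstein's inequality \cite[Ch.~2]{concentration} shows that with probability at least $1-2e^{-L}$ all of them satisfy
  \begin{equation}\label{eq:bernstein}
    |Z(g)|\lesssim(\tau Th^{d+2})^{1/2}+\tau Th^d.
  \end{equation}

  Let $\lambda_i=2^i\lambda_0$, and let $I\le L+1$ be the first index with $\lambda_I\ge h$. For $\phi\in\Phi$ and $i<I$, take $g_i\in\mathcal G_{\lambda_i}$ as in Lemma~\ref{lem:entropy}, and put $g_I=0$. Then
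  \begin{equation*}
    g_\phi=(g_\phi-g_0)+\sum_{i<I}(g_i-g_{i+1}),
  \end{equation*}
  and each term is at most $g_\phi$ in absolute value. As $\phi$ varies, the first term ranges over a family with $\tau\lesssim L\lambda_0$ and $T\lesssim Lq$. The term with index $i$ ranges over a family with $\tau\lesssim L\lambda_i$ and $T\lesssim Lh\lambda_i^{-(d+1)/2}$. Such terms occur only if $\lambda_0<h$, and then
  \begin{equation*}
    h\lambda_i^{-(d-1)/2}\le h\lambda_0^{-(d-1)/2}=q\lambda_0.
  \end{equation*}
  So $\tau T\lesssim L^2q\lambda_0$ for all $I+1$ families. With positive probability, Eq.~\eqref{eq:bernstein} holds for all of them. By Eq.~\eqref{eq:lambda}, each term then contributes $O(L\rho_h+L^2\rho_h^2/h^2)=O(L^2\rho_h)$, and $|Z(g_\phi)|\lesssim L^3\rho_h$.
\end{proof}

Now we return to decision problems. The reward set may be infinite, since only the dimension of $\utils$ enters the proof.

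\begin{theorem}\label{thm:upper}
  For all $N\ge2$ and $q\ge1$, we have $e_d(N,q)\lesssim\rho(N,q)(\log N)^5$.
\end{theorem}
\begin{proof}
  Choose a basis $P_0,\dots,P_k\in\credal$ of the span of $\credal$, where $k\le d$, whose determinant is in absolute value at least half the supremum over all such bases. By Cramer's rule, each $P\in\credal$ equals $\sum_ic_i(P)P_i$ with $|c_i(P)|\le2$. Our model will satisfy $\hat P=\sum_ic_i(P)\hat P_i$. At the cost of a factor $2(d+1)$, we therefore need to compare expected utilities under $P_0,\dots,P_k$ only.

  We first reduce to a finite state space of unspecified size. Let $Q$ be the average of the $P_i$. Put $u_A=(P_i(A)/Q(A))_{i=0}^k$, ignoring cells with $Q(A)=0$. Over finite partitions $\partition$, the sum $\sum_{A\in\partition}Q(A)|u_A|^2$ is bounded. On passing to a refinement, it increases by $\sum_BQ(B)|u_B-u_{A(B)}|^2$, where $A(B)$ is the cell containing $B$. Choose $\partition$ for which the sum is within $N^{-4}$ of its supremum. By the Cauchy--Schwarz inequality,
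  \begin{equation*}
    \Big|E_{P_i}(f)-\sum_{A\in\partition}P_i(A)E_Q(f|A)\Big|\le N^{-2}
  \end{equation*}
  for all simple $f\colon\Omega\to[0,1]$, and hence for all $f\colon\Omega\to[0,1]$. So averaging an act over each cell, with respect to $Q$, changes its expected utilities by at most $N^{-2}\le\rho(N,q)$. Conversely, every act on $\partition$ is an act on $\Omega$. We may thus replace $\Omega$ by $\partition$.

  Let $\mu$ put mass $Q(A)$ at $u_A$. It lives on the simplex $\{u\ge0\colon\sum_iu_i=k+1\}$, which a similarity maps into $\ball$. For $V_0,\dots,V_k$ in the span of $\utils$ with $\sup|V_i|\le1$, consider the convex $O(1)$-Lipschitz function
  \begin{equation*}
    \phi_V(u)=\sup_{r\in R}\sum_iu_iV_i(r).
  \end{equation*}
  The tuples $V$ have an $N^{-2}$-net in the supremum norm with at most $(3N^2)^{(d+1)(q+1)}\le N^{Cq}$ members. Theorem~\ref{thm:quadrature}, applied to this net after scaling, gives a probability $\hat\mu$ such that for all $V$
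  \begin{equation}\label{eq:support}
    \Big|\int\phi_V\ud(\hat\mu-\mu)\Big|\lesssim\rho(N,q)(\log N)^5.
  \end{equation}
  Let $\hat\Omega$ be the support of $\hat\mu$, and put $\hat P(\{u\})=\hat\mu(\{u\})\sum_ic_i(P)u_i$. The last factor equals $P(A)/Q(A)$ at $u_A$, so it is non-negative on $\hat\Omega$. As the barycentre is preserved, $\hat P$ has mass one.

  On either state space, the arrays $(E_{P_i,U}(a))_{i,U}$ form a bounded convex set as $a$ ranges over all acts. Both sets lie in one finite-dimensional space, which we give the supremum norm. By separation, their Hausdorff distance is the supremum of the absolute difference of their support functions, over finitely supported weights $\gamma(i,U)$ with $\sum|\gamma(i,U)|\le1$. Put $V_i=\sum_U\gamma(i,U)U$. Optimising the reward in each state separately shows that the two support functions are $\int\phi_V\ud\mu$ and $\int\phi_V\ud\hat\mu$. Now apply Eq.~\eqref{eq:support}.
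\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Test Functions}

Fix a simplex $\Sigma\subset\SetR^d$ with $[0,1]^d$ in its interior. For a finite signed Borel measure $\sigma$ on $\Sigma$, let $\Delta_q(\sigma)$ be the supremum of $|\int\phi\ud\sigma|$ over all maxima $\phi$ of at most $q+1$ affine functions, each bounded by $1$ in absolute value on $\Sigma$.

\begin{lemma}\label{lem:reduction}
  Let $\mu$ be a Borel probability on $[0,1]^d$. If $\Delta_q(\mu-\nu)\ge\eta$ for all probabilities $\nu$ on $\Sigma$ with at most $N$ atoms, then $e_d(N,q)\ge\eta/2$.
\end{lemma}
\begin{proof}
  The test functions are uniformly Lipschitz, so at an arbitrarily small loss in $\eta$ we may assume that $\mu$ has finite support $\Omega$. Let $v_0,\dots,v_d$ be the vertices of $\Sigma$, and $\beta_0,\dots,\beta_d$ the barycentric coordinates. Put $p_i=\int\beta_i\ud\mu$ and $P_i=\beta_i\mu/p_i$. Take $\credal=\{P_0,\dots,P_d\}$, and let $\utils$ consist of all utilities on $q+1$ rewards.

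  Given a model, let $\nu$ put mass $m_j=\sum_ip_i\hat P_i(\{j\})$ at the point with barycentric coordinates $p_i\hat P_i(\{j\})/m_j$, for each state $j$ with $m_j>0$. Given a test function $\phi=\max_{r\in R}\ell_r$, put $U_i(r)=(1+\ell_r(v_i))/2$. Then
  \begin{equation*}
    \max_a\sum_ip_iE_{P_i,U_i}(a)=\int\frac{1+\phi}2\ud\mu,\qquad
    \max_{\hat a}\sum_ip_iE_{\hat P_i,U_i}(\hat a)=\int\frac{1+\phi}2\ud\nu.
  \end{equation*}
  Since $\sum_ip_i=1$, these numbers differ by at most the error of the model.
\end{proof}

Our test functions are affine on each box of a grid, and we raise some of their affine pieces. Independent perturbations of this kind go back to the entropy bounds of Dudley \cite{dudley} and Bronshtein \cite{bronshtein}. Here the boxes are elongated in one direction, which concentrates the bending on their two end faces. Assume $d\ge2$, and let $h$, $s$ and $t$ be positive numbers with
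\begin{equation}\label{eq:parameters}
  s\le t\le c_0,\qquad32ht\le s^2,\qquad qs^{d-1}t\ge C_0,
\end{equation}
where $c_0$ is a small constant and $C_0$ a large one. In particular $32h\le s$. Define
\begin{equation*}
  b(u)=\Big(ht-\sum_{i<d}s\big(|u_i|-\tfrac s2\big)_+-t\big(|u_d|-\tfrac t2\big)_+\Big)_+.
\end{equation*}
This function is even, and vanishes outside $(-s,s)^{d-1}\times(-t,t)$. For a rotation $\theta$ and a function $f$, write $f_\theta=f\circ\theta^{-1}$.

\begin{lemma}\label{lem:bumps}
  Assume Eq.~\eqref{eq:parameters}. For every rotation $\theta$ and every finite signed Borel measure $\sigma$ on $\Sigma$, we have $\|b_\theta*\sigma\|_{L^1(\SetR^d)}\lesssim s^{d-1}t\,\Delta_q(\sigma)$.
\end{lemma}
\begin{proof}
  Let $\Lambda=(s\SetZ)^{d-1}\times t\SetZ$ and $\ell_z(u)=\langle z,u\rangle-|z|^2/2$. For $I\subseteq2\Lambda$ put
  \begin{equation*}
    \phi_I=\max_{z\in\Lambda}\big(\ell_z+ht\,1_I(z)\big).
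  \end{equation*}
  We have $\phi_\emptyset(u)=(|u|^2-\dist(u,\Lambda)^2)/2$, so $\phi_\emptyset(u)-\ell_z(u)=\phi_\emptyset(u-z)$. Maximising coordinate by coordinate shows that $(ht-\phi_\emptyset)_+=b$. The translates of $b$ by $2\Lambda$ have disjoint supports, and therefore
  \begin{equation*}
    \phi_I(u)-\phi_\emptyset(u)=\sum_{z\in I}b(u-z).
  \end{equation*}
  Let $y\in[-s,s]^{d-1}\times[-t,t]$. For $u\in\Sigma$, only points $z$ with $|z|\lesssim1$ can attain the maximum in $\phi_I(\theta^{-1}u-y)$. There are at most $C_0s^{1-d}t^{-1}\le q$ of them, and their affine functions are $O(1)$ on $\Sigma$. Choosing $I$ according to the signs of the integrals, we obtain
  \begin{equation*}
    \sum_{z\in2\Lambda}\Big|\int b(\theta^{-1}u-y-z)\ud\sigma(u)\Big|\lesssim\Delta_q(\sigma).
  \end{equation*}
  Now integrate over $y$.
\end{proof}

\subsection{A Credal Set That Is Hard To Approximate}

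We detect errors by a Fourier argument with rotated test functions, as is usual in discrepancy theory \cite{beck}. That method naturally gives lower bounds in $L^2$, whereas Lemma~\ref{lem:bumps} calls for one in $L^1$. A random choice of $\mu$ provides it. Write $\four\sigma(\xi)=\int e^{-2\pi i\langle\xi,u\rangle}\ud\sigma(u)$, and likewise for functions.

\begin{lemma}\label{lem:hard}
  Assume Eq.~\eqref{eq:parameters}, and $N\log(1/h)\le c_2h^{-d}$ for a small constant $c_2$. There is a Borel probability $\mu$ on $[0,1]^d$ such that every probability $\nu$ on $\Sigma$ with at most $N$ atoms satisfies
  \begin{equation*}
    \Delta_q(\mu-\nu)\gtrsim h^{(d+3)/2}s^{-(d-1)/2}\big(\log(1/h)\big)^{-1/2}.
  \end{equation*}
\end{lemma}
\begin{proof}
  We begin by finding frequencies at which $\four b$ is large. Write $u=(u',u_d)$ and $w=b(u',0)/t$. Then $0\le w\le h$, with $w=h$ on $[-s/2,s/2]^{d-1}$. For fixed $u'$, the function $b(u',\cdot)/t$ is the convolution of the indicators of two centred intervals, of lengths $w$ and $t+w$. Hence
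  \begin{equation}\label{eq:fourier}
    \four b(\xi)=\frac{t}{\pi^2\xi_d^2}\int_{[-s,s]^{d-1}}\cos(2\pi\langle\xi',u'\rangle)\sin(\pi w\xi_d)\sin(\pi(t+w)\xi_d)\ud u'.
  \end{equation}
  Put $\beta=s^{d-1}th^2$ and
  \begin{equation*}
    B=\Big[-\frac1{6ds},\frac1{6ds}\Big]^{d-1}\times\Big[\frac1{8h},\frac1{4h}\Big].
  \end{equation*}
  Clearly $|\four b|\lesssim\beta$ on $B$. Let $B'$ consist of those $\xi$ in the concentric box of half the size for which $t\xi_d\in[\frac14,\frac12]+\SetZ$. For $\xi\in B'$, the cosine in Eq.~\eqref{eq:fourier} is at least $1/2$. The first sine is non-negative, and at least $\sin(\pi/8)$ where $w=h$. The second sine has constant sign and absolute value at least $1/\sqrt2$. So $|\four b|\gtrsim\beta$ on $B'$.

  Since $t\ge32h$, the set $B'$ contains disjoint boxes with sides $1/(6ds)$ and $1/(4t)$, of total volume $\gtrsim s^{1-d}h^{-1}$. For small $c_0$ all these sides exceed $4\sqrt d$. Every rotated copy of $B'$ therefore contains $\gtrsim s^{1-d}h^{-1}$ points of $\SetZ^d$.

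  Let $\kappa$ be the modulated Fej\'er kernel for which $\four\kappa$ is the product of the tent functions of height one on the sides of $B$. Then $\|\kappa\|_{L^1}=1$. The function $\chi=\four\kappa\,\four b/\beta$ vanishes outside $B$, satisfies $|\chi|\lesssim1$, and satisfies $|\chi|\gtrsim1$ on $B'$.

  The box $B$ lies within an angle $O(h/s)$ of the last coordinate axis. So there is a finite set $\Theta$ of $\gtrsim(s/h)^{d-1}$ rotations for which all boxes $\pm\theta B$ are disjoint. Let $K=\SetZ^d\cap\bigcup_{\theta\in\Theta}\theta B$. Its points have length at most $1/h$, so $|K|\lesssim h^{-d}$. Define a seminorm on signed measures by
  \begin{equation*}
    X(\sigma)=\frac1{|\Theta|}\sum_{\theta\in\Theta}\int_{[0,1]^d}\Big|\sum_{k\in K}\chi(\theta^{-1}k)\,\four\sigma(k)\,e^{2\pi i\langle k,y\rangle}\Big|\ud y.
  \end{equation*}
  The inner sum is the periodisation of $\kappa_\theta*b_\theta*\sigma/\beta$. Periodisation does not increase the $L^1$ norm, so for $\sigma$ on $\Sigma$, Lemma~\ref{lem:bumps} gives
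  \begin{equation}\label{eq:X}
    X(\sigma)\lesssim h^{-2}\Delta_q(\sigma).
  \end{equation}

  Let $\zeta=(\zeta_k)_{k\in K}$ be independent standard normal variables. Let $\mu_\zeta$ be the signed measure on $[0,1]^d$ with density
  \begin{equation*}
    1+2\alpha\sum_{k\in K}\zeta_k\cos(2\pi\langle k,u\rangle),\qquad\alpha=c\,h^{d/2}\big(\log(1/h)\big)^{-1/2}.
  \end{equation*}
  By the Salem--Zygmund inequality \cite[Ch.~6]{kahane}, the random sum has supremum norm $O(\sqrt{|K|\log(1/h)})$ with probability at least $1/2$. For small $c$, the measure $\mu_\zeta$ is a probability on that event. In any case, $\four\mu_\zeta(k)=\alpha\zeta_k$ for $k\in K$.

  Fix a finite measure $\nu$. For fixed $\theta$ and $y$, the inner sum in $X(\mu_\zeta-\nu)$ has the form $G-z$, where $z$ is a constant and $G$ is a centred complex-valued Gaussian variable with $\mathbb E|G|^2\gtrsim\alpha^2s^{1-d}h^{-1}$. By symmetry, $\mathbb E|G-z|\ge\mathbb E|G|\gtrsim(\mathbb E|G|^2)^{1/2}$. Thus, for a suitable constant $c_3$,
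  \begin{equation*}
    \mathbb EX(\mu_\zeta-\nu)\ge A,\qquad A=c_3\,\alpha\,s^{-(d-1)/2}h^{-1/2}.
  \end{equation*}
  As the boxes $\theta B$ are disjoint, Parseval's identity and the Cauchy--Schwarz inequality show that $\zeta\mapsto X(\mu_\zeta-\nu)$ is $O(\alpha|\Theta|^{-1/2})$-Lipschitz. Gaussian concentration \cite[Ch.~5]{concentration} now gives
  \begin{equation*}
    \Pr\big(X(\mu_\zeta-\nu)\le A/2\big)\le\exp(-c\,s^{1-d}h^{-1}|\Theta|)\le\exp(-c'h^{-d}).
  \end{equation*}

  Finally, let $\nu$ be a probability on $\Sigma$ with at most $N$ atoms, and round its positions and masses to multiples of $h^C$. For large $C$ this changes $X(\mu_\zeta-\nu)$ by at most $A/4$, because $N$, $|K|$, $\max_{k\in K}|k|$ and $1/A$ are bounded by fixed powers of $1/h$. There are at most $\exp(O(N\log(1/h)))$ rounded measures. If $c_2$ is small, the probability that one of them has $X\le A/2$ is less than $1/2$. So some $\mu=\mu_\zeta$ is a probability with $X(\mu-\nu)\ge A/4$ for all $\nu$, and Eq.~\eqref{eq:X} gives $\Delta_q(\mu-\nu)\gtrsim h^2A$.
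\end{proof}

\begin{theorem}\label{thm:main}
  For every $d\ge1$ there are $c,C>0$ such that, for all $N\ge2$ and $q\ge1$,
  \begin{equation*}
    c\,\rho(N,q)(\log N)^{-3}\le e_d(N,q)\le C\,\rho(N,q)(\log N)^5.
  \end{equation*}
\end{theorem}
\begin{proof}
  The upper bound is Theorem~\ref{thm:upper}. For the lower bound, first assume that $d\ge2$ and that $N$ and $q$ exceed a large constant. Choose
  \begin{equation*}
    h^{-d}=\frac{2N\log N}{c_2},\qquad
    s=C_1\max\Big\{q^{-\frac1{d-1}},\,(h/q)^{\frac1{d+1}},\,h\Big\},\qquad
    t=\min\Big\{c_0,\frac{s^2}{32h}\Big\}.
  \end{equation*}
  For a large constant $C_1\ge32$ we have $qs^{d-1}t\ge\min\{c_0C_1^{d-1},C_1^{d+1}/32\}\ge C_0$. For large $N$ and $q$ we have $s\le c_0$, hence $s\le t$, and also $\log(1/h)\le2\log N$. So Lemmas~\ref{lem:reduction} and~\ref{lem:hard} apply. The claim follows because
  \begin{equation*}
    h^{\frac{d+3}2}s^{-\frac{d-1}2}\gtrsim
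    h^{\frac{d+3}2}\min\Big\{q^{\frac12},(q/h)^{\frac{d-1}{2d+2}},h^{-\frac{d-1}2}\Big\}
    =\rho(h^{-d},q)\gtrsim\frac{\rho(N,q)}{(\log N)^2}.
  \end{equation*}

  In the remaining cases, $d=1$ or one of $N$ and $q$ is bounded, so $\rho(N,q)\lesssim N^{-(d+3)/(2d)}$. Here we use the theorem of Bourgain, Lindenstrauss and Milman \cite{blm} that a sum of $n$ segments has Hausdorff distance $\gtrsim n^{-(d+3)/(2d)}$ from the unit ball of $\SetR^{d+1}$. Let $\Omega$ be the positive orthant of the unit sphere in $\SetR^{d+1}$. For $0\le i\le d$, let $P_i$ have density proportional to the coordinate $w_i$, with respect to an extension of the uniform probability. Take $R=\{0,1\}$ and $U(r)=r$. The attainable vectors $(E_{P_i,U}(a))_i$ form a convex set whose support function at $v$ is proportional to $\int_\Omega\langle v,w\rangle_+\ud w$. The Minkowski sum of its $2^{d+1}$ images under coordinate sign changes is therefore a ball. In a model with error $\epsilon$, the attainable vectors form a sum of $N$ segments. So this ball is within $O(\epsilon)$ of a sum of $2^{d+1}N$ segments, and $e_d(N,q)\ge e_d(N,1)\gtrsim N^{-(d+3)/(2d)}$.
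\end{proof}

If we ignore logarithms and solve for $N$, the number of states needed in the worst case for error $\epsilon$ is
\begin{equation*}
  \min\Big\{(q\epsilon^{-2})^{\frac d{d+3}},\quad
  (q^{d-1}\epsilon^{-2d-2})^{\frac d{d^2+3d+4}},\quad
  \epsilon^{-\frac d2}\Big\}.
\end{equation*}
The regime changes at $q=\epsilon^{-2(d-1)/(d+7)}$ and at $q=\epsilon^{-d/2}$. Table~\ref{tab:states} shows the first few dimensions.

\begin{table}[ht]
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{r|lll}
    $d$ & small $q$ & intermediate $q$ & large $q$\\
    \hline
    $1$ & $\epsilon^{-1/2}$ & $\epsilon^{-1/2}$ & $\epsilon^{-1/2}$\\
    $2$ & $q^{2/5}\epsilon^{-4/5}$ & $q^{1/7}\epsilon^{-6/7}$ & $\epsilon^{-1}$\\
    $3$ & $q^{1/2}\epsilon^{-1}$ & $q^{3/11}\epsilon^{-12/11}$ & $\epsilon^{-3/2}$\\
    $4$ & $q^{4/7}\epsilon^{-8/7}$ & $q^{3/8}\epsilon^{-5/4}$ & $\epsilon^{-2}$
  \end{tabular}
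  \medskip
  \caption{Worst-case number of states for error $\epsilon$, up to logarithmic factors, for a credal set of dimension $d$ and a utility set of dimension $q$.}
  \label{tab:states}
\end{table}

\section{Conclusion and Remarks}
\label{sec:conclusion}

For a one-dimensional credal set, imprecise utility does not change the order of the number of states needed, apart from logarithms. In every higher dimension it does, at a cost that is sublinear in $q$ and eventually stops growing. For $d\ge2$ and $q\le N^{1-\eta}$, with $\eta>0$ fixed, the worst-case error is smaller by a power of $N$ than Lemma~\ref{lem:partition} allows for partitions.

The result also has a statistical reading. Let $\credal$ have $d+1$ members, and let $\utils$ consist of all utilities on $k\ge2$ rewards. Our error is then, up to normalisation, the version of Le Cam's distance \cite{lecam} for problems with $k$ decisions, studied by Torgersen \cite{torgersen}. Our lower bounds already hold for examples of this kind. So $\rho(N,k-1)$ is, up to logarithms, the worst-case rate at which experiments with $d+1$ parameter values can be approximated in that distance by experiments with $N$ outcomes.

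The assumptions differ from those of Troffaes \cite{troffaes}. His bound on the partition holds for every credal set and depends on the menu, whereas ours holds for every menu and needs a credal set of finite dimension. The two fit together: once the state space is finite, a $d$-dimensional credal set can be replaced by a $\delta$-net in total variation with $O(\delta^{-d})$ members, at an additional error $\delta$.

Some limitations remain. The lower bound concerns models that serve every subfamily of $\credal\times\utils$, as in Lemma~\ref{lem:choice}, and its credal set depends on $N$ and $q$. Particular problems may be much easier. I have not tracked the dependence of the constants on $d$, or the time needed to construct a model. Finally, Siegel \cite{siegel} removed the last logarithms from the zonoid problem, and I do not know whether those in Theorem~\ref{thm:main} can be removed uniformly in $q$.

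\appendix

\section{Splitting A Measure With Small Total Gap}

The following auxiliary statement is assembled from classical tools: Minkowski's existence theorem, Dudley's approximation of convex bodies, and the minimax argument behind Le Cam's randomisation criterion \cite{lecam}. Kartowsky and Tal \cite{kt} prove a bound of the same order for the gap of the entropy function.

\begin{lemma}\label{lem:split}
  Let $0<\epsilon<1$. Every finitely supported probability $\mu$ on $\ball$ is a sum of $O(\epsilon^{-d/2})$ positive measures $\sigma_j$ such that $\sum_jg_\phi(\sigma_j)\le\epsilon$ for all $\phi\in\convex$.
\end{lemma}
\begin{proof}
  It suffices to obtain a total gap $O(\epsilon)$. To each atom $u$, attach the vector $x_u=\mu(\{u\})(1,u)\in\SetR^{d+1}$. Add the vector $-\sum_ux_u$, the standard basis vectors, and their negatives. The resulting family $(x_i)$ spans $\SetR^{d+1}$, sums to zero, and has $\sum_i|x_i|\lesssim1$.

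  By Minkowski's theorem \cite[Sec.~8.2]{schneider}, after merging vectors with the same direction, these vectors are the outer normals of a polytope $K$, scaled by facet area. For a compact convex set $S$ with support function $h_S$, the mixed volume formula \cite[Sec.~5.1]{schneider} reads
  \begin{equation*}
    \sum_ih_S(x_i)=(d+1)V(K,\dots,K,S).
  \end{equation*}
  Dudley \cite{dudley} showed that a convex body in the unit ball of $\SetR^{d+1}$ has an enclosing polytope within Hausdorff distance $\delta$ with $O(\delta^{-d/2})$ facets. Applying this in John's position, and translating $K$ if necessary, we find a polytope $K'$ with $O(\epsilon^{-d/2})$ facets and $K\subseteq K'\subseteq(1+\epsilon)K$. Let $(y_j)$ be its scaled outer normals. Mixed volumes are monotone, so for all $S$ in the unit ball,
  \begin{equation}\label{eq:mixed}
    0\le\sum_jh_S(y_j)-\sum_ih_S(x_i)\le\big((1+\epsilon)^d-1\big)\sum_ih_S(x_i)\lesssim\epsilon.
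  \end{equation}

  Let $(k_{ij})$ range over the non-negative matrices with $\sum_jk_{ij}=1$. By the minimax theorem, and Eq.~\eqref{eq:mixed} for the convex hull of the $v_j$,
  \begin{equation*}
    \min_k\sum_j\Big|y_j-\sum_ik_{ij}x_i\Big|
    =\max_{|v_j|\le1}\Big(\sum_j\langle v_j,y_j\rangle-\sum_i\max_j\langle v_j,x_i\rangle\Big)\lesssim\epsilon.
  \end{equation*}
  Fix a minimiser. The first inequality in Eq.~\eqref{eq:mixed} then gives, for all $S$ in the unit ball,
  \begin{equation*}
    \sum_j\Big[\sum_ik_{ij}h_S(x_i)-h_S\Big(\sum_ik_{ij}x_i\Big)\Big]\lesssim\epsilon.
  \end{equation*}
  Since $h_S$ is sublinear, deleting the added vectors does not increase any bracket.

  Put $\sigma_j(\{u\})=k_{uj}\mu(\{u\})$. Given $\phi\in\convex$, assume $\phi(0)=0$, and let $S$ be the closed convex hull of the coefficient vectors of its supporting affine functions at points of $\ball$. Then $S/3$ lies in the unit ball, and $\phi(u)=h_S(1,u)$ on $\ball$. After the deletion, the bracket with index $j$ for this $S$ equals $g_\phi(\sigma_j)$.
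\end{proof}

\begin{thebibliography}{99}

\bibitem{afm} S. Arya, G. D. da Fonseca, and D. M. Mount, \emph{Optimal area-sensitive bounds for polytope approximation}, arXiv:2306.15648.

\bibitem{beck} J. Beck and W. W. L. Chen, \emph{Irregularities of distribution}, Cambridge University Press, 1987.

\bibitem{borell} C. Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat. \textbf{12} (1974), 239--252.

\bibitem{concentration} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{bl} J. Bourgain and J. Lindenstrauss, \emph{Distribution of points on spheres and approximation by zonotopes}, Israel J. Math. \textbf{64} (1988), 25--31.

\bibitem{blm} J. Bourgain, J. Lindenstrauss, and V. Milman, \emph{Approximation of zonoids by zonotopes}, Acta Math. \textbf{162} (1989), 73--141.

\bibitem{bronshtein} E. M. Bronshtein, \emph{$\epsilon$-entropy of convex sets and functions}, Siberian Math. J. \textbf{17} (1976), 393--398.

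\bibitem{be} S. Bubeck and R. Eldan, \emph{The entropic barrier: a simple and optimal universal self-concordant barrier}, Conference on Learning Theory, 2015.

\bibitem{dudley} R. M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory \textbf{10} (1974), 227--236.

\bibitem{kahane} J.-P. Kahane, \emph{Some random series of functions}, 2nd ed., Cambridge University Press, 1985.

\bibitem{kt} A. Kartowsky and I. Tal, \emph{Greedy-merge degrading has optimal power-law}, arXiv:1701.02119.

\bibitem{lecam} L. Le Cam, \emph{Sufficiency and approximate sufficiency}, Ann. Math. Statist. \textbf{35} (1964), 1419--1455.

\bibitem{levi} I. Levi, \emph{The enterprise of knowledge}, MIT Press, 1980.

\bibitem{matousek} J. Matou\v{s}ek, \emph{Improved upper bounds for approximation by zonotopes}, Acta Math. \textbf{177} (1996), 55--73.

\bibitem{schneider} R. Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, 2nd ed., Cambridge University Press, 2014.

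\bibitem{siegel} J. W. Siegel, \emph{Optimal approximation of zonoids and uniform approximation by shallow neural networks}, arXiv:2307.15285.

\bibitem{tal} I. Tal, \emph{On the construction of polar codes for channels with moderate input alphabet sizes}, IEEE Trans. Inform. Theory \textbf{63} (2017), 1501--1509.

\bibitem{torgersen} E. Torgersen, \emph{Comparison of statistical experiments}, Cambridge University Press, 1991.

\bibitem{troffaes} M. C. M. Troffaes, \emph{Finite approximations to coherent choice}, Internat. J. Approx. Reason. \textbf{50} (2009), 655--665; arXiv:1203.0919.

\end{thebibliography}

\end{document}
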